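# Separable Stokes Components and Quaternion Matrix Factorization: Sharp Thresholds for the Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarized data form a quaternion matrix whose four real components are the Stokes parameters. Pan and Ng showed that such a matrix is separable when its components are separable in a compatible way. We determine how many physically admissible sources are needed, in the worst case, when compatibility is dropped. Suppose that, after intensity normalization, the columns of each component are convex combinations of $r$ of them, the degree of polarization is at most $\phi\in(0,1)$, and the intensities within a band differ by a factor of at most $\Lambda$. For fixed $\phi$ and $\Lambda$, with no limit on the size of the matrix, the answer is $\Theta(r)$, $\Theta(r^2)$, $\Theta(r^3)$ or $2^{\Theta(r)}$. It changes exactly when $\Lambda\phi$ crosses $1/3$, $\sqrt2/3$ and $1/\sqrt3$. The three polynomial orders persist under a sufficiently small constant relative error. Above the last threshold, a small fixed relative error $\epsilon$ requires $r^{\Theta(\log(1/\epsilon))}$ sources for large $r$. We also determine the thresholds for linearly polarized data.

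## 1 Introduction

A spectro-polarimetric camera records four Stokes parameters for every pixel and spectral band. The first is the intensity, and the other three describe the polarization. The latter can distinguish materials that have the same intensity spectrum. Flamant, Miron and Brie [3] modeled such data by quaternion nonnegative matrix factorization (QNMF), $\breve{\mathbf M}=\breve{\mathbf W}\mathbf H$. Here the entries of the source matrix $\breve{\mathbf W}$ are valid Stokes vectors and the activation matrix $\mathbf H$ is nonnegative. See [10] for later algorithms.

Pan and Ng [11] added the pure-pixel assumption of hyperspectral unmixing [5]. In their separable quaternion matrix factorization (SQMF), every source is a column of the data. Their Property 1 characterizes separability of $\breve{\mathbf M}$ by two requirements: each of the four real components is separable, and the four column sets and coefficient matrices satisfy a compatibility condition. They note that the first requirement alone does not suffice.

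How much of the conclusion survives without compatibility? If each component has $r$ pure pixels, the columns of the data span a real space of dimension at most $4r$. One might therefore hope for $O(r)$ sources, at least when the sources need not occur among the pixels. The obstacle is that every source must obey the Stokes constraint, which couples the components. We determine the cost of this coupling. To our knowledge, it has not been quantified before.

The closest methods come from lower bounds on nonnegative rank. We use the rectangle decomposition of Göös, Lovett, Meka, Watson and Zuckerman [6], the idea of testing a factorization against a pseudo-density [9], and the counting argument of Rothvoß [12]. Kothari, Meka and Raghavendra [8] proved weakly exponential bounds by lifting, and observed that their matrices have approximate nonnegative rank about $n^{O(\log(1/\epsilon))}$. The recent preprint [13] obtains exponential bounds from bounded independence. Large gaps between rank and nonnegative rank are thus known. However, the general lifting theorems of [6, 8] lose a constant factor in the exponent, so they do not distinguish $r^2$ from $r^3$. Our main construction has no such loss, and it works arbitrarily close to each threshold.

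### 1.1 Contributions and outline of this paper

Consider normalized matrices of any size whose components are each $r$-separable with convex coefficients. Let the degree of polarization be at most $\phi\in(0,1)$, and let the intensity ratio within each band be at most $\Lambda$. Fix $\phi$ and $\Lambda$, and put $\theta=\Lambda\phi$.

1) We determine the worst-case number of sources in an exact QNMF as $r\to\infty$.

| Number of sources | General polarization | Linear polarization |
|---|---|---|
| $\Theta(r)$ | $\theta\le 1/3$ | $\theta\le1/2$ |
| $\Theta(r^2)$ | $1/3<\theta\le\sqrt2/3$ | $1/2<\theta\le1/\sqrt2$ |
| $\Theta(r^3)$ | $\sqrt2/3<\theta\le1/\sqrt3$ | does not occur |
| $2^{\Theta(r)}$ | $\theta>1/\sqrt3$ | $\theta>1/\sqrt2$ |

When all pixels have the same intensity spectrum, $\Lambda=1$ and these are thresholds for the degree of polarization itself.

2) We give an explicit algorithm that attains the polynomial orders, starting from the four component factorizations.

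3) We show that the polynomial lower bounds persist under a sufficiently small constant relative error in Frobenius norm. In the last row of the table, a small fixed error $\epsilon>0$ changes the answer to $r^{\Theta(\log(1/\epsilon))}$ for large $r$.

Section 2 collects notation and two lemmas. Section 3 defines the problem and gives a way to build instances. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the main theorems, and Section 6 concludes.

## 2 Preliminaries

We follow the notation of [11], in which quaternion quantities carry a breve. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ denotes an all-ones matrix. A real matrix is *stochastic* if it is nonnegative and each column sums to one.

### 2.1 Quaternions and Stokes parameters

Let $\mathtt i_1,\mathtt i_2,\mathtt i_3$ be the imaginary units. A quaternion is written $\breve w=\mathcal S_0(\breve w)+\sum_{l=1}^3\mathtt i_l\mathcal S_l(\breve w)$, and each $\mathcal S_l$ acts entrywise on matrices. Valid Stokes vectors form the convex cone
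$$\mathbb H_S=\{\breve w\in\mathbb H:\ |\operatorname{Im}\breve w|\le\mathcal S_0(\breve w)\}.$$
The ratio $|\operatorname{Im}\breve w|/\mathcal S_0(\breve w)$ is the degree of polarization. Throughout, $d\in\{2,3\}$ is the number of polarization components of the data. The case $d=2$ means that $\mathcal S_3=0$, that is, linear polarization.

The thresholds come from the following inequality. For $z\in\{\pm1\}^d$ and $T\subseteq[d]$, put $z_T=\prod_{l\in T}z_l$.

**Lemma 1.** *Let $k\in\{0,\dots,d\}$, $\breve w\in\mathbb H_S$ and $w_l=\mathcal S_l(\breve w)$. There are real numbers $c_T$, indexed by the sets $T\subseteq[d]$ with $|T|>k$, such that $|c_T|\le2w_0$ and*
$$0\le \sqrt k\,w_0-\sum_{l=1}^dw_lz_l+\sum_{|T|>k}c_Tz_T\le 8w_0\qquad\text{for all }z\in\{\pm1\}^d. \tag{1}$$

*Proof.* We may assume $w_0=1$, so that $\sum_{l\ge1}w_l^2\le1$. For $k=0$, take $c_{\{l\}}=w_l$ and all other coefficients zero. For $k=1$, expand $\prod_{l=1}^d(1-w_lz_l)$. For $k=d$, use the Cauchy–Schwarz inequality.

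It remains to treat $k=2$, $d=3$. Let $a_\pm$ be the maximum of $\sum_lw_lz_l$ subject to $z_1z_2z_3=\pm1$. The sum of two distinct sign vectors has length at most $2\sqrt2$, so $a_++a_-\le2\sqrt2$. Take $c_{\{1,2,3\}}=(a_+-a_-)/2$, whose modulus is at most $\sqrt3$. For either sign of $z_1z_2z_3$, the expression in (1) is at least $\sqrt2-(a_++a_-)/2\ge0$. It is at most $\sqrt2+2\sqrt3<8$. ∎

### 2.2 Codes with few products

We use Hoeffding's inequality [7] in the following form. The average of $s$ independent variables with values in $[-a,a]$ differs from its mean by more than $\delta a$ with probability at most $2\exp(-s\delta^2/2)$.

We also use a theorem of Garcia and Stichtenoth [4]. For every prime power $\ell$ and every $i\ge1$, there is a function field with constant field $\mathbb F_{\ell^2}$, genus at most $\ell^i$, and at least $(\ell-1)\ell^i$ rational places. The resulting codes have many independent coordinates, while their products span a small space. This combination is familiar from secret sharing [2]. Below, $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

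**Lemma 2.** *For every $\delta>0$ there is a power of two $q$ with the following property. For every integer $L\ge1$ there are an integer $t$ with $L\le t\le qL$, a linear code $\mathcal V\subseteq\mathbb F_q^t$, and signs $g_1,\dots,g_t$ such that:*

1. *any $L$ coordinates of a uniformly random codeword are independent and uniform;*
2. *$\big|\sum_{\tau}g_\tau(-1)^{\operatorname{Tr}w_\tau}\big|\le\delta t$ whenever $w$ is a sum of coordinatewise products of two codewords.*

*Proof.* Choose a power of two $\ell\ge4$ with $\delta^2(\ell-2)/2>14\ln\ell+1$, and let $q=\ell^2$. Let $\gamma=\ell^i$, where $i\ge1$ is least with $\gamma\ge L$, and put $t=(\ell-2)\gamma$. Then $L\le t\le qL$. Take distinct rational places $P_0,\dots,P_t$ of the function field above. Let $\mathcal V$ consist of the evaluations at $P_1,\dots,P_t$ of the Riemann–Roch space $\mathcal L(3\gamma P_0)$.

If $S\subseteq[t]$ and $|S|\le L$, the divisor $3\gamma P_0-\sum_{\tau\in S}P_\tau$ has degree at least twice the genus. By the Riemann–Roch theorem, evaluation at these places has a kernel of codimension $|S|$. It is therefore onto $\mathbb F_q^S$, which proves the first assertion.

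Every $w$ in the second assertion is an evaluation of a function in $\mathcal L(6\gamma P_0)$. This space has at most $q^{6\gamma+1}\le\ell^{14\gamma}$ elements. For random signs, the probability that some $w$ violates the bound is at most $2\ell^{14\gamma}\exp(-\delta^2t/2)<1$. ∎

## 3 Definition and Properties

The rows of $\breve{\mathbf M}\in\mathbb H_S^{m\times n}$ are bands, and its columns $\breve{\mathbf m}_j$ are pixels. We call the matrix *normalized* if $\|\mathcal S_0(\breve{\mathbf m}_j)\|_1$ is positive and independent of $j$. Up to a common factor, this is the normalization in the quaternion successive projection algorithm of [11].

**Definition 1.** The class $\mathcal C_d(r,\phi,\Lambda)$ consists of the normalized matrices $\breve{\mathbf M}$, of any size, with $\mathcal S_l(\breve{\mathbf M})=0$ for $l>d$, that satisfy the following conditions.

- **(C1)** For each $l=0,\dots,d$, there are a column set $\mathcal K_l$ with $|\mathcal K_l|\le r$ and a stochastic matrix $\mathbf H_l$ such that $\mathcal S_l(\breve{\mathbf M})=\mathcal S_l(\breve{\mathbf M})(:,\mathcal K_l)\mathbf H_l$.
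- **(C2)** $|\operatorname{Im}\breve m_{ij}|\le\phi\,\mathcal S_0(\breve m_{ij})$ for all $i,j$.
- **(C3)** $\mathcal S_0(\breve m_{ij})\le\Lambda\,\mathcal S_0(\breve m_{ij'})$ for all $i,j,j'$.

If a normalized matrix has an SQMF $\breve{\mathbf M}=\breve{\mathbf M}(:,\mathcal K)\mathbf H$, then summing intensities shows that $\mathbf H$ is stochastic. Thus (C1) keeps the separability of each component and drops the relation between the components.

**Definition 2.** For $\epsilon\ge0$, let $\operatorname{rank}_S^\epsilon(\breve{\mathbf M})$ be the least $R$ for which there are $\breve{\mathbf W}\in\mathbb H_S^{m\times R}$ and $\mathbf H\in\mathbb R_+^{R\times n}$ with
$$\|\breve{\mathbf M}-\breve{\mathbf W}\mathbf H\|_F\le\epsilon\|\breve{\mathbf M}\|_F.$$
Let $\mathcal R_\epsilon(r)$ be the supremum of this number over $\mathcal C_d(r,\phi,\Lambda)$.

Appending the columns of $\breve{\mathbf W}$ to the data turns an exact QNMF into an SQMF. Hence $\operatorname{rank}^0_S(\breve{\mathbf M})$ is also the least number of sources in a separable matrix that contains the columns of $\breve{\mathbf M}$. The next example shows why we allow additional columns and assume $\phi<1$.

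**Example 1.** Take one band and the pixels
$$\breve m_j=1+\phi\big(\mathtt i_1\cos(2\pi j/n)+\mathtt i_2\sin(2\pi j/n)\big),\qquad j\in[n].$$
Every entry of a real row is a convex combination of its smallest and largest entries, so this matrix is in $\mathcal C_d(2,\phi,1)$. For $\phi>0$, the pixels span $n$ distinct extreme rays of the cone they generate, and an SQMF needs all of them. For $\phi=1$, these rays are extreme in $\mathbb H_S$, and even a QNMF needs $n$ sources.

From now on, $d$, $\phi\in(0,1)$ and $\Lambda\ge1$ are fixed, and $\theta=\Lambda\phi$. Implied constants may depend on these parameters. All our lower bounds use the following construction.

**Property 1.** *For $l\in[d]$, let $\mathbf F_l=\mathbf A_l\mathbf P_l$, where $\mathbf A_l\in[-1,1]^{m\times s}$ and $\mathbf P_l\in\mathbb R_+^{s\times n}$ is stochastic. Suppose that all entries of the $\mathbf F_l$ have modulus at most $1/(2\Lambda)$. Put $\breve{\mathbf G}=\mathbf 1+\theta\sum_{l=1}^d\mathtt i_l\mathbf F_l$ and*
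$$\breve{\mathbf M}=\begin{pmatrix}\breve{\mathbf G}&\Lambda\mathbf 1+\theta\mathtt i_1\mathbf A_1&\cdots&\Lambda\mathbf 1+\theta\mathtt i_d\mathbf A_d\\ \Lambda\mathbf 1&\mathbf 1&\cdots&\mathbf 1\end{pmatrix}\in\mathbb H^{2m\times(n+ds)}.$$
*Then $\breve{\mathbf M}\in\mathcal C_d(s+1,\phi,\Lambda)$. If $n\ge ds$, then $\|\breve{\mathbf M}\|_F\le4\Lambda\sqrt{mn}$.*

*Proof.* The intensity matrix has entries in $\{1,\Lambda\}$ and at most two distinct columns, each with sum $m(1+\Lambda)$. This gives normalization, (C3), and (C1) for $l=0$.

For $l\ge1$, each column of $\mathcal S_l(\breve{\mathbf M})$ is zero or a convex combination of the $s$ columns in the block containing $\mathbf A_l$. A zero column occurs because $d\ge2$. This gives (C1).

The degree of polarization is at most $\theta\sqrt d/(2\Lambda)\le\phi$ in $\breve{\mathbf G}$, and at most $\theta/\Lambda=\phi$ elsewhere. Finally, all entries have modulus at most $2\Lambda$, and there are at most $4mn$ of them when $n\ge ds$. ∎

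## 4 Algorithms

Let $\breve{\mathbf M}\in\mathcal C_d(r,\phi,\Lambda)$, and define the vector $\boldsymbol\mu$ by $\mu_i=\min_j\mathcal S_0(\breve m_{ij})$. By (C3), a row with $\mu_i=0$ vanishes, so we may assume that all $\mu_i>0$. Conditions (C2) and (C3) give
$$\mu_i\le\mathcal S_0(\breve m_{ij})\le\Lambda\mu_i,\qquad|\operatorname{Im}\breve m_{ij}|\le\theta\mu_i,\qquad\mathcal S_0(\breve m_{ij})-|\operatorname{Im}\breve m_{ij}|\ge(1-\phi)\mu_i. \tag{2}$$

### 4.1 Assembling sources from pure pixels

The following algorithm combines the pure pixels of $k$ polarization components at a time.

> **Algorithm 1: Source assembly of order $k$**
>
> **Input:** $\breve{\mathbf M}$, the sets $\mathcal K_l$ and matrices $\mathbf H_l$ of (C1), and $k\in[d]$.
>
> 1. For each $a\in\mathcal K_0$, output the unpolarized source $\mathcal S_0(\breve{\mathbf m}_a)-\boldsymbol\mu$, with activation $\mathbf H_0(a,j)$ at pixel $j$.
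> 2. For each $T\subseteq[d]$ with $|T|=k$ and each $(a_l)\in\prod_{l\in T}\mathcal K_l$, output the source
> $$\boldsymbol\mu+\frac dk\sum_{l\in T}\mathtt i_l\,\mathcal S_l(\breve{\mathbf m}_{a_l}),$$
> with activation $\binom dk^{-1}\prod_{l\in T}\mathbf H_l(a_l,j)$ at pixel $j$.

**Proposition 1.** *If $\theta\le\sqrt k/d$, then Algorithm 1 returns an exact QNMF. Hence $\mathcal R_0(r)\le r+\binom dkr^k$.*

*Proof.* The sources of Step 1 are real and nonnegative. In band $i$, a source of Step 2 has intensity $\mu_i$. By (2), its imaginary part has modulus at most $(d/k)\sqrt k\,\theta\mu_i\le\mu_i$. All sources are therefore admissible.

At pixel $j$, Step 1 contributes $\mathcal S_0(\breve{\mathbf m}_j)-\boldsymbol\mu$. The matrices $\mathbf H_l$ are stochastic, and each $l$ belongs to a fraction $k/d$ of the sets $T$. So Step 2 contributes $\boldsymbol\mu+\sum_l\mathtt i_l\mathcal S_l(\breve{\mathbf m}_j)$. ∎

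**Remark 1.** For $k=d$, the condition $\theta\le1/\sqrt d$ says that the cube $[-\theta,\theta]^d$ fits in the Poincaré ball. The same condition governs joint measurements of orthogonal spin components [1].

### 4.2 Factorizations above the last threshold

For larger $\theta$, an exact factorization can be obtained from a net, and an approximate one by sampling. Both techniques are standard.

**Proposition 2.** *For all $\theta$ and all $0<\epsilon<1$,*
$$\mathcal R_0(r)\le\Big(\frac{135\Lambda}{1-\phi}\Big)^{4r},\qquad\mathcal R_\epsilon(r)\le r^{4s},\quad\text{where } s=\Big\lceil\frac{18\Lambda^2}{(1-\phi)^2}\ln\frac{16\Lambda}{\epsilon}\Big\rceil.$$

*Proof.* Put $\eta=(1-\phi)/3$. The real span of the columns has dimension at most $4r$. Give it the norm $\max_i|\breve v_i|/\mu_i$, with unit ball $B$. All columns lie in $2\Lambda B$.

By the usual volume bound, the columns have an $\eta/2$-net $\mathcal N$ consisting of at most $(9\Lambda/\eta)^{4r}$ columns. Likewise, $B$ has a $1/2$-net $\mathcal N'\subseteq B$ of size at most $5^{4r}$. Since $B\subseteq\operatorname{conv}\mathcal N'+B/2$, comparison of support functions gives $B/2\subseteq\operatorname{conv}\mathcal N'$. Hence every column lies in $\operatorname{conv}(\mathcal N+\eta\mathcal N')$. By the last inequality in (2), all vectors in $\mathcal N+\eta\mathcal N'$ are admissible sources. This proves the first bound.

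For the second, fix a pixel $j$. For each $l$, draw $s$ independent indices with distribution $\mathbf H_l(:,j)$, and average the corresponding columns of $\mathcal S_l(\breve{\mathbf M})$. These averages are the components of a random vector $\breve{\mathbf v}$ with mean $\breve{\mathbf m}_j$. It lies in a set of at most $r^{4s}$ vectors that does not depend on $j$.

If each component of $\breve v_i$ is within $\eta\mu_i$ of its mean, then $\breve v_i\in\mathbb H_S$, by (2) and $1+\sqrt3<3$. This fails with probability at most $8\exp(-s\eta^2/(2\Lambda^2))$. Replace every entry outside $\mathbb H_S$ by zero. Since $|\breve v_i|\le2\Lambda\mu_i$, the mean of entry $i$ changes by at most
$$16\Lambda\mu_i\exp(-s\eta^2/(2\Lambda^2))\le\epsilon|\breve m_{ij}|.$$
Use the modified vectors as sources and their probabilities as activations. ∎

## 5 Lower Bounds

We now show that the orders in Section 4 cannot be improved. Sections 5.1–5.3 treat the polynomial and approximate bounds with a single construction. Each polarization component of the matrix $\breve{\mathbf G}$ built there is an average of signs that always nearly cancel. We show that a factorization with few sources cannot exploit this cancellation.

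### 5.1 The data matrices

Fix an integer $\kappa\ge2$, and apply Lemma 2 with $\delta=1/(2\Lambda)$ and $L=24\kappa$. Note that $q$ depends only on $\Lambda$. Let $p=q^b$, where $b\ge1$ will be large.

Let $\Omega$ be the set of arrays $x=(x^{l,\beta})_{l\in[d],\,\beta\in[b]}$ of codewords from $\mathcal V$. For $e=(l,\tau)\in\mathcal E:=[d]\times[t]$, put
$$x_e=(x^{l,1}_\tau,\dots,x^{l,b}_\tau)\in\mathbb F_q^b,$$
and write $x_S=(x_e)_{e\in S}$. For uniform $x\in\Omega$, any $L$ of the $x_e$ are independent and uniform on a set of size $p$. Expectations $\mathbb E$ are over independent uniform $x,y\in\Omega$, and $\|f\|=(\mathbb E|f|^2)^{1/2}$.

Define
$$\chi_e(x,y)=g_\tau(-1)^{\operatorname{Tr}(x_e\cdot y_e)},\qquad\chi_S=\prod_{e\in S}\chi_e,\qquad\mathbf F_l(x,y)=\frac1t\sum_{\tau=1}^t\chi_{(l,\tau)}(x,y).$$
By Lemma 2, $|\mathbf F_l(x,y)|\le1/(2\Lambda)$ everywhere. Moreover, $\mathbf F_l=\mathbf A_l\mathbf P_l$, with inner index $(\tau,a)\in[t]\times\mathbb F_q^b$ and
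$$\mathbf A_l(x,(\tau,a))=g_\tau(-1)^{\operatorname{Tr}(x_{(l,\tau)}\cdot a)},\qquad\mathbf P_l((\tau,a),y)=\begin{cases}1/t&\text{if }y_{(l,\tau)}=a,\\0&\text{otherwise.}\end{cases}$$
Property 1 gives a matrix $\breve{\mathbf M}\in\mathcal C_d(tp+1,\phi,\Lambda)$ with upper left block $\breve{\mathbf G}=\mathbf 1+\theta\sum_l\mathtt i_l\mathbf F_l$.

For $J\subseteq\mathcal E$, the matrix $((-1)^{\operatorname{Tr}(a\cdot a')})$, indexed by $a,a'\in(\mathbb F_q^b)^J$, is a Hadamard matrix. Its spectral norm is $p^{|J|/2}$. For $|S|\le L$ and real functions $u(x)$, $v(y)$, it follows that
$$|\mathbb E\chi_S|=p^{-|S|},\qquad|\mathbb E[\chi_Suv]|\le p^{-|S|/2}\|u\|\|v\|. \tag{3}$$
For the inequality, first replace $u$ and $v$ by their conditional expectations given $x_S$ and $y_S$.

### 5.2 Test functions

For $z\in\{\pm1\}^d$, define
$$\nu_z=\sum_{S\subseteq\mathcal E,\ |S|\le16\kappa}\ \prod_{(l,\tau)\in S}z_l\chi_{(l,\tau)}.$$
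Let $N$ be the number of terms. It does not depend on $p$, and
$$|\nu_z|\le N\le2^{dt}\le2^{72q\kappa}. \tag{4}$$
Since $\chi_S\chi_e=\chi_{S\triangle\{e\}}$, the first part of (3) gives
$$\mathbb E\nu_z\le1+N/p,\qquad\mathbb E[\nu_z\,z_l\mathbf F_l]\ge1-N/p. \tag{5}$$
Thus $\nu_z$ imitates a probability density under which $\mathbf F_l=z_l$, although $|\mathbf F_l|\le1/2$. The next lemma shows that it is nearly nonnegative on nonnegative rank-one matrices. Its proof adapts the decomposition of [6] to limited independence.

**Lemma 3.** *For all $z$ and all nonnegative functions $u(x)$, $v(y)$,*
$$\mathbb E[\nu_zuv]\ge-Np^{-1/4}\,\mathbb E[uv]-4Np^{-\kappa}\|u\|\|v\|.$$

*Proof.* We may assume $\|u\|=\|v\|=1$. For a nonzero function $w\ge0$ on $\Omega$, let $\mathbb P_w$ be the distribution proportional to $w$. Call $w$ a *piece* if there is a set $I\subseteq\mathcal E$ with $|I|\le8\kappa$ such that $x_I$ is constant on the support of $w$ and
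$$\mathbb P_w(x_J=a)\le p^{-3|J|/4}\quad\text{for all }J\subseteq\mathcal E\setminus I\text{ with }|J|\le16\kappa\text{ and all }a. \tag{6}$$

We first write $u$ as a sum of pieces and a remainder $u_0\ge0$ with $\mathbb Eu_0\le2p^{-\kappa}$. Put into the remainder the part of $u$ where $u>p^\kappa$. Its mean is at most $p^{-\kappa}$. Let $w$ be the part not yet assigned. As long as $\mathbb Ew>p^{-\kappa}$, we have
$$\mathbb P_w(x_I=a)\le p^{2\kappa-|I|}\qquad\text{for }|I|\le L.$$
Among the pairs $(I,a)$ with $|I|\le L$ and $\mathbb P_w(x_I=a)\ge p^{-3|I|/4}$, choose one with $|I|$ largest. The empty set qualifies, so such a pair exists. The two inequalities give $|I|\le8\kappa$.

The restriction of $w$ to $\{x_I=a\}$ is a piece. Indeed, a set $J$ violating (6) would give a larger qualifying set $I\cup J$, of size at most $24\kappa=L$. Remove this piece and repeat. The support shrinks at each step, so eventually $\mathbb Ew\le p^{-\kappa}$, and we add $w$ to the remainder. Decompose $v$ in the same way, with remainder $v_0$.

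Now take a piece $w$ of $u$ and a piece $w'$ of $v$, with sets $I$ and $I'$, and let $U=I\cup I'$. Since $|U|\le16\kappa$, the terms of $\nu_z$ with $S\subseteq U$ sum to
$$\prod_{(l,\tau)\in U}\big(1+z_l\chi_{(l,\tau)}\big)\ge0.$$
For any other term, $J=S\setminus U$ is nonempty. On the support of $w(x)w'(y)$, each $\chi_e$ with $e\in U$ depends on only one of $x$ and $y$. There we can write $\chi_S=f(x)f'(y)\chi_J$, where $f$ and $f'$ take values $\pm1$. Put
$$\alpha(a)=\sum_{x:\,x_J=a}\mathbb P_w(x)f(x),$$
and define $\alpha'$ from $w'$ and $f'$ in the same way. By (6), both $\sum_a\alpha(a)^2$ and $\sum_a\alpha'(a)^2$ are at most $p^{-3|J|/4}$. The spectral norm of the Hadamard matrix now bounds the modulus of the mean of $\chi_S$ under $\mathbb P_w\times\mathbb P_{w'}$ by
$$p^{|J|/2}p^{-3|J|/4}\le p^{-1/4}.$$
Hence $\mathbb E[\nu_zww']\ge-Np^{-1/4}\mathbb E[ww']$.

Sum this over all pairs of pieces. The rest of $uv$ lies between $0$ and $u_0v+uv_0$, so its mean is at most $4p^{-\kappa}$. The bound $|\nu_z|\le N$ completes the proof. ∎

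### 5.3 Polynomial and approximate lower bounds

We apply Lemma 3 to the nonnegative expression in Lemma 1. The exponent $k+1$ then comes from (3) alone, so the losses in the decomposition do not affect it.

**Proposition 3.** *Let $k\in\{0,\dots,d\}$, and suppose that $\Delta:=d\theta-\sqrt k>0$. Put $\omega=k+1$ if $k<d$, and $\omega=2\kappa$ if $k=d$. If*
$$0\le\epsilon\le\frac1{4\Lambda}\min\Big\{1,\frac{\Delta}{10N}\Big\},$$
*then for all sufficiently large $p$ the matrix of Section 5.1 satisfies*
$$\operatorname{rank}^\epsilon_S(\breve{\mathbf M})\ge\Big(\frac{\Delta}{136N}\Big)^2p^{\omega}.$$

*Proof.* Take an $\epsilon$-approximate factorization with $R$ sources. Its upper left block has the form
$$\breve{\mathbf B}(x,y)=\sum_{\rho=1}^R\breve w_\rho(x)h_\rho(y),\qquad\breve w_\rho(x)\in\mathbb H_S,\quad h_\rho(y)\ge0.$$
For large $p$ we have $|\Omega|\ge p^L\ge dtp$. Property 1 then gives
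$$\|\breve{\mathbf B}-\breve{\mathbf G}\|\le4\Lambda\epsilon\le\min\{1,\Delta/(10N)\}. \tag{7}$$
Write $\mathbf B_l=\mathcal S_l(\breve{\mathbf B})$ and $\sigma_\rho=\mathcal S_0(\breve w_\rho)$. Then $\mathbb E\mathbf B_0\le\|\mathbf B_0\|\le2$. The terms of $\mathbf B_0=\sum_\rho\sigma_\rho h_\rho$ are nonnegative, so $\sum_\rho\|\sigma_\rho\|^2\|h_\rho\|^2\le4$. Consequently,
$$\sum_\rho\|\sigma_\rho\|\|h_\rho\|\le2\sqrt R. \tag{8}$$

Apply Lemma 1 to each $\breve w_\rho(x)$. Let $c_{T,\rho}(x)$ be the coefficients, and let $u_{z,\rho}(x)\in[0,8\sigma_\rho(x)]$ be the expression in (1). We estimate
$$\Gamma=2^{-d}\sum_z\sum_\rho\mathbb E[\nu_z\,u_{z,\rho}\,h_\rho]$$
from both sides. Lemma 3 and (8) give
$$\Gamma\ge-16Np^{-1/4}-64Np^{-\kappa}\sqrt R. \tag{9}$$

On the other hand, $\Gamma=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=2^{-d}\sum_z\mathbb E\Big[\nu_z\Big(\sqrt k\,\mathbf B_0-\sum_{l=1}^dz_l\mathbf B_l\Big)\Big],\qquad
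\Gamma_2=\sum_\rho\sum_{|T|>k}\mathbb E\Big[\Big(2^{-d}\sum_zz_T\nu_z\Big)c_{T,\rho}h_\rho\Big].$$
By (4) and (7), replacing $\breve{\mathbf B}$ with $\breve{\mathbf G}$ changes $\Gamma_1$ by at most $\sqrt{k+d}\,\Delta/10\le\Delta/4$. So (5) gives
$$\Gamma_1\le\sqrt k\Big(1+\frac Np\Big)-d\theta\Big(1-\frac Np\Big)+\frac\Delta4\le-\frac{3\Delta}4+\frac{2d\theta N}p. \tag{10}$$

If $k=d$, then $\Gamma_2=0$. Suppose that $k<d$. The function $2^{-d}\sum_zz_T\nu_z$ is the sum of $\chi_S$ over those $S$ with $|S|\le16\kappa$ for which $|S\cap(\{l\}\times[t])|$ is odd exactly when $l\in T$. Each $S$ corresponds to one $T$, and $|S|\ge|T|$. By (3), (8) and $|c_{T,\rho}|\le2\sigma_\rho$,
$$|\Gamma_2|\le4Np^{-(k+1)/2}\sqrt R. \tag{11}$$

Take $p$ so large that $16Np^{-1/4}+2d\theta N/p\le\Delta/4$. Since $\omega\le2\kappa$, inequalities (9)–(11) give $\Delta/2\le68Np^{-\omega/2}\sqrt R$, as required. ∎

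We can now identify the polynomial regimes.

**Theorem 1.** *Fix $d\in\{2,3\}$, $\phi\in(0,1)$ and $\Lambda\ge1$. Suppose that, for some $k\in[d]$,*
$$\frac{\sqrt{k-1}}d<\Lambda\phi\le\frac{\sqrt k}d.$$
*Then there are $c,\epsilon_0>0$ such that, for all $0\le\epsilon\le\epsilon_0$ and all sufficiently large $r$,*
$$c\,r^k\le\mathcal R_\epsilon(r)\le r+\binom dkr^k.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take $\kappa=2$, so that $q$, $t$ and $N$ are constants. Let $p$ be the largest power of $q$ with $tp+1\le r$. Then $p\ge(r-1)/(qt)$. Apply Proposition 3 with $k-1$ in place of $k$. ∎

Above the last threshold, the exponent grows as the permitted error decreases.

**Theorem 2.** *Fix $d\in\{2,3\}$, $\phi\in(0,1)$ and $\Lambda\ge1$ with $\Lambda\phi>1/\sqrt d$. There are $c,C,\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0$ and all $r\ge r_0(\epsilon)$,*
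$$r^{c\ln(1/\epsilon)}\le\mathcal R_\epsilon(r)\le r^{C\ln(1/\epsilon)}.$$

*Proof.* The upper bound is Proposition 2. Put $\Delta=d\theta-\sqrt d$ and $c_1=\min\{1,\Delta/10\}/(4\Lambda)$, and choose
$$\kappa=\Big\lfloor\frac{\log_2(c_1/\epsilon)}{72q}\Big\rfloor.$$
For small $\epsilon$ we have $\kappa\ge2$ and $\kappa\ge c\ln(1/\epsilon)$. By (4), Proposition 3 applies with $k=d$. Choosing $p$ as in the preceding proof gives $\mathcal R_\epsilon(r)\ge c'(\epsilon)r^{2\kappa}$ for large $r$, with $c'(\epsilon)>0$. This is eventually at least $r^\kappa$. ∎

### 5.4 The exponential lower bound

For exact factorizations above the last threshold, we use the maximum-volume encoding of Rothvoß [12].

**Theorem 3.** *Fix $d\in\{2,3\}$, $\phi\in(0,1)$ and $\Lambda\ge1$ with $\Lambda\phi>1/\sqrt d$. Then $\mathcal R_0(r)=2^{\Theta(r)}$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, let $r$ be large and put
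$$R=\mathcal R_0(r),\qquad t=\lfloor(r-1)/2\rfloor,\qquad\delta=1/(2\Lambda),\qquad\lambda=\theta\sqrt d>1.$$
By Hoeffding's inequality and a union bound, there are $n=\lfloor\exp(\delta^2t/4)\rfloor$ vectors $\mathbf c_1,\dots,\mathbf c_n\in\{\pm1\}^t$ with $|\mathbf c_i\cdot\mathbf c_j|\le\delta t$ for $i\ne j$.

For each nonempty proper subset $X\subset[n]$, define
$$\mathbf F(i,j)=\mathbf c_i\cdot\mathbf c_j/t\qquad(i\notin X,\ j\in X).$$
We have $\mathbf F=\mathbf A\mathbf P$ with inner index $(\tau,a)\in[t]\times\{\pm1\}$. Here $\mathbf A(i,(\tau,a))=a\,\mathbf c_i(\tau)$, and $\mathbf P((\tau,a),j)$ is $1/t$ if $\mathbf c_j(\tau)=a$ and zero otherwise. Property 1, with every $\mathbf F_l=\mathbf F$, gives a matrix in $\mathcal C_d(r,\phi,\Lambda)$. Its block $\breve{\mathbf G}$ therefore has an exact QNMF with $R$ sources.

The functional $\mathcal S_0-d^{-1/2}\sum_{l=1}^d\mathcal S_l$ is nonnegative on $\mathbb H_S$. Applying it to this QNMF gives
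$$\mathbf 1-\lambda\mathbf F=\mathbf U\mathbf V,\qquad\mathbf U,\mathbf V\ge0,$$
with inner dimension $R$. Rescale so that each nonzero row of $\mathbf V$ has maximum one. For each zero row, set the corresponding column of $\mathbf U$ to zero. All entries of $\mathbf U$ are then at most $1+\lambda$.

We next encode $X$ by a short record. Let $\mathbf v_j$ be the columns of $\mathbf V$, and put $D=1+t+R$. Among the vectors $(1,\mathbf c_j,\mathbf v_j)\in\mathbb R^D$, $j\in X$, choose a basis of their span with maximum volume. Let $Y\subseteq X$ index this basis, so that $|Y|\le D$. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis.

Put $Q=\lceil3(\lambda+1)D^2/(\lambda-1)\rceil$. Round the entries of $\mathbf v_j$ down to multiples of $1/Q$, obtaining $\tilde{\mathbf v}_j$. The record is the list of pairs $(j,\tilde{\mathbf v}_j)$ with $j\in Y$.

We claim that $i\in X$ if and only if some $\alpha\in[-1,1]^Y$ satisfies
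$$\sum_{j\in Y}\alpha_j(1,\mathbf c_j)=(1,\mathbf c_i),\qquad\sum_{j\in Y}\alpha_j\tilde{\mathbf v}_j\ge-D/Q\quad\text{entrywise}. \tag{12}$$
For $i\in X$, the basis coefficients satisfy (12). Suppose that (12) holds for some $i\notin X$. Then $\sum_j\alpha_j\mathbf v_j\ge-2D/Q$. Since $\mathbf c_i\cdot\mathbf c_i=t$,
$$1-\lambda=\sum_{j\in Y}\alpha_j\big(1-\lambda\mathbf F(i,j)\big)=\mathbf U(i,:)\sum_{j\in Y}\alpha_j\mathbf v_j\ge-\frac{2(1+\lambda)RD}Q>1-\lambda.$$
This contradiction proves the claim.

Thus different sets $X$ have different records, and
$$2^n-2\le\big(1+n(Q+1)^R\big)^D.$$
As $\log n=O(t)$ and $Q=O(D^2)$, we obtain $n=O(D^2\log D)$. Hence $R=D-t-1=2^{\Omega(t)}=2^{\Omega(r)}$. ∎

**Remark 2.** The polynomial regimes need both (C3) and the column sums in (C1). Without (C3), Theorem 3 with a large $\Lambda$ gives an exponential lower bound for every $\phi\in(0,1)$.

If the $\mathbf H_l$ are only required to be nonnegative, the answer is $2^{\Theta(r)}$ for every $\phi\in(0,1)$, even when $\Lambda=1$. To see this, repeat the last proof with $\delta=\phi/2$, $\lambda=\sqrt d$ and the matrix
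$$\Big(\mathbf 1+\sum_{l=1}^d\mathtt i_l\mathbf F,\quad\mathbf 1+\phi\mathtt i_1\mathbf A,\quad\dots,\quad\mathbf 1+\phi\mathtt i_d\mathbf A\Big).$$
Its components are separable because $\mathbf F=(\phi\mathbf A)(\mathbf P/\phi)$. The first bound in Proposition 2 does not use the column sums, so it still applies.

## 6 Conclusion

We determined the worst-case cost of removing the compatibility condition from Property 1 of [11], for normalized data with convexly separable components, bounded intensity ratio, and degree of polarization bounded away from one. The number of sources stays linear exactly when $\Lambda\phi\le1/3$, and it stays polynomial exactly when $\Lambda\phi\le1/\sqrt3$. Between these values, a further threshold at $\sqrt2/3$ separates quadratic from cubic growth. In all three polynomial regimes, assembling sources from the pure pixels of the components is optimal up to a constant factor in the worst case.

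The lower bounds are asymptotic. Their matrices are large, and the error level $\epsilon_0$ obtained from the proof is very small. It remains open how the thresholds move at a moderate noise level, and what the answer is when the number of bands is comparable to $r$.

## References

[1] P. Busch. Unsharp reality and joint measurements for spin observables. *Phys. Rev. D* 33, 1986.

[2] H. Chen and R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO*, 2006.

[3] J. Flamant, S. Miron and D. Brie. Quaternion non-negative matrix factorization: definition, uniqueness, and algorithm. *IEEE Trans. Signal Process.* 68, 2020.

[4] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory* 61, 1996.

[5] N. Gillis and S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.

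[6] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] P. K. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017. arXiv:1610.02704.

[9] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. arXiv:1411.6317.

[10] J. Pan. Hierarchical alternating least squares methods for quaternion nonnegative matrix factorizations. arXiv:2407.15557, 2024.

[11] J. Pan and M. K. Ng. Separable quaternion matrix factorization for polarization images. arXiv:2207.14039, 2022.

[12] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142, 2013.

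[13] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
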